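# Low-Rank Tensor Completion in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient methods for completing a noisy low-rank $d\times d\times d$ tensor need about $d^{3/2}$ uniformly sampled entries, and the fastest run in time proportional to the sample size. We ask how much of the sample must be read when it is indexed by slices, fibers and entries. Consider an incoherent, well-conditioned symmetric tensor of constant CP rank $r$, sampled at rate $p$ with a constant noise level. We show that estimating $K$ rows of its factor matrix to fixed accuracy requires on the order of
$$\min\Big\{d,\ \frac Kp,\ \frac{\sqrt{Kd}}{\min\{1,pd\}}\Big\}$$
probes. We give an algorithm that matches this bound up to a constant factor whenever the bound is polynomially smaller than $d$. Hence $d^{3/2}$ samples is, unconditionally, the threshold for predicting one entry in time sublinear in $d$. We also complete the whole tensor in time $\widetilde O(d)$, with exact recovery in the absence of noise. Finally, computing one entry to high accuracy costs $\min\{d,p^{-3/2}\}$ probes, up to a factor $\widetilde O(d^{4/r})$. For large rank this gives a second threshold at $d^{7/3}$ samples.

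## 1 Introduction and motivation

### 1.1 Tensor completion from an indexed sample

Let
$$T^\star=\sum_{s=1}^r u_s^{\otimes3},\qquad U=[u_1,\dots,u_r]\in\mathbb R^{d\times r}.$$
An *entry* is a multiset $e=\{i,j,k\}$ of three indices. Each entry is observed independently with probability $p$, with value $T_e=T^\star_e+E_e$. The sample size is of order $n:=pd^3$.

Cai, Li, Poor and Chen [CLPC19] proved that spectral initialization followed by gradient descent recovers $U$ with near-optimal entrywise error once $n\ge d^{3/2}\operatorname{polylog}d$. Their running time is nearly linear in $n$.

Their output, however, has only $rd$ numbers, far fewer than $n$. Moreover, a user of an entrywise guarantee may want just one entry, such as the preference of one customer for one product in one context. Data of this kind are normally stored with an index, so that selected records can be retrieved without a full pass. We model such an index as follows.

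**Definition 1 (Probes).** Each entry $e$ has an independent arrival time $\tau_e$, uniform on $[0,1]$, and is observed if $\tau_e\le p$. A *key* is a multiset of one, two or three indices, called a slice, fiber or entry key respectively. The *list* of a key consists of the observed entries containing it, in order of arrival. A *probe* names a key and receives the next item $(e,\tau_e,T_e)$ of its list, or learns that the list has ended.

The lists can be maintained in constant time per arriving entry, and we take them as given. The algorithm has no control over which entries are observed.

### 1.2 Computational challenges

Discarding data at random reduces the work to about $d^{3/2}$. Below that size, a uniform noisy sample is conjectured to be useless to efficient algorithms [BM16]. Any further saving must come from finding the informative entries without looking at the rest.

> **Q1:** *Can the tensor be completed after reading far fewer than $d^{3/2}$ of the observed entries?*

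Writing down the factors takes time $d$, but a single prediction is not subject to this bound.

> **Q2:** *How many probes does one entry cost, and how does the cost depend on the sampling rate and the accuracy?*

## 2 Algorithm and main results

### 2.1 A local algorithm

For an interval $W\subset[0,p]$, called a *window*, define
$$Y^W_e=|W|^{-1}T_e\,\mathbb 1\{\tau_e\in W\},\qquad Y^q_e=Y_e^{[0,q]}.$$
These are unbiased estimates of $T_e^\star$. Put
$$q=\min\{p,1/d\},\qquad \omega=\frac1{qd}=\frac1{\min\{1,pd\}}.$$

The initialization of [CLPC19] uses the Gram matrix of the unfolded tensor. That matrix is a sum over *wedges*, which are pairs of observed entries $\{i',j,k\}$ and $\{i,j,k\}$ in a common fiber. A wedge starting at a given $i'$ can be found with about $\omega$ probes. We run three sparse power iterations along wedges, started at the three indices of the desired entry, and join their ends by observed entries.

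**Algorithm 1 (Estimating the rows in a set $A$ of size $K$).** The parameters are constants $R,\Lambda$ and a polynomial $h(x)=\sum_{\ell=\ell_0}^{\ell_1}h_\ell x^\ell$, all chosen in Section 5.1.

1. Draw a tuple $\mathcal B$ of $R$ independent uniform reference indices. Give each index outside $A\cup\mathcal B$ one of $9\ell_1$ colors at random, when it is first met. Call the color classes $V_{g,t},V'_{g,t},V''_{g,t}$, where $g\le3$ and $t\le\ell_1$. Put $d'=d/(9\ell_1)$.
2. Set
$$(m_1,m_2,m_3,q_0)=\begin{cases}\big(\Lambda\sqrt{d/K},\ \Lambda\omega,\ \Lambda\sqrt{Kd},\ q\big)&\text{if }p<\sqrt{K/d},\\ \big(\Lambda,\ \Lambda,\ \Lambda/p,\ p\big)&\text{otherwise.}\end{cases}\tag{1}$$
3. Write $\theta^{a,g}=\sum_\ell h_\ell\,\mathsf{Walk}(a,g,\ell)$, computing each such vector only once. For $a\in A\cup\mathcal B$ and $b,b'\in\mathcal B$, compute
$$\widehat T_{abb'}=d'^{-3}\sum_{i,j,k}Y^{q_0}_{ijk}\,\theta^{a,1}_i\theta^{b,2}_j\theta^{b',3}_k.\tag{2}$$
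In the first case of (1), read the fibers $\{i,j\}$ given by the first two supports up to time $q_0$. In the second case, probe every entry in the product of the three supports.
4. Fit a rank-$r$ decomposition $\widehat V\in\mathbb R^{R\times r}$ to the block of $\widehat T$ indexed by $\mathcal B^3$, using Lemma 10. For $a\in A$, return
$$\widehat U_a=\arg\min_z\big\|\widehat V\operatorname{diag}(z)\widehat V^\top-(\widehat T_{abb'})_{b,b'\in\mathcal B}\big\|_{\mathrm F}.$$

**Function $\mathsf{Walk}(a,g,\ell)$.** Put $\beta=m_g^{1/\ell}$ and $q'=\beta/(qd^3)$. Let $\theta_0$ be $d'$ times the $a$-th basis vector. For $t=1,\dots,\ell$, let $\theta_t$ be supported on $V_{g,t}$, with
$$\theta_t(i)=d'^{-3}\sum_{i'}\sum_{j\in V'_{g,t}}\sum_{k\in V''_{g,t}}Y^{q}_{ijk}\,Y^{q'}_{i'jk}\,\theta_{t-1}(i').\tag{3}$$
To evaluate (3), read the slices in the support of $\theta_{t-1}$ up to time $q'$, and then the fibers so found up to time $q$. Return $\theta_\ell$.

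Section 3 describes a second algorithm, for the whole tensor.

### 2.2 Main results

We scale the tensor so that its entries are $O(1)$. The parameters $r,\mu,\kappa\ge1$ are constants, and the algorithms know $r,\mu,\kappa,p$ and $\sigma$.

**Assumption 1 (Incoherence and conditioning).** With $G=U^\top U/d$,
$$\|U\|_\infty\le\sqrt\mu,\qquad \kappa^{-2}\le G_{ss}\le1,\qquad |G_{st}|\le c_0\quad(s\ne t),$$
where $c_0=c_0(r,\mu,\kappa)>0$ is a small constant.

**Assumption 2 (Noise).** The $E_e$ are independent of each other and of the arrival times. They have mean zero and sub-Gaussian norm at most $\sigma$.

All our upper bounds make these two assumptions. After rescaling, they cover the setting $r,\mu,\kappa=O(1)$ of [CLPC19]. In our units that work requires $p\gtrsim(1+\sigma^2)d^{-3/2}\log^4d$ and attains entrywise error $O\big(\sigma\sqrt{\log d/(pd^2)}\big)$.

Define
$$Q(p,K)=\min\big\{d,\ K/p,\ \omega\sqrt{Kd}\big\}.$$

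**Theorem 1 (Local estimation).** Fix $\gamma\in(0,1/2]$ and $\varepsilon,\delta\in(0,1)$, and let $\sigma=O(1)$. There are constants $c,C>0$ such that the following holds whenever $p\ge d^{-3/2+\gamma}$ and $|A|=K\le cd$. Algorithm 1 runs in expected time at most
$$C\min\{K/p,\ \omega\sqrt{Kd}\},$$
and there is a random permutation matrix $\Pi$, common to all rows, such that
$$\mathbb P\big\{\|\Pi\widehat U_a-U_a\|_\infty\le\varepsilon\big\}\ge1-\delta\qquad\text{for every }a\in A.$$

The matching lower bound holds for every $p$, without noise, and with unlimited computation.

**Theorem 2 (Lower bound).** Fix any $U$ and any set $A$ of $K$ indices. Replace $u_1$ by $x\circ u_1$, where $x$ is uniform on $\{\pm1\}^d$, and let $\sigma=0$. For $0<c\le1/12$, any algorithm making at most $c^2Q(p,K)$ probes has guesses $\widehat x_a$ satisfying
$$\frac1K\sum_{a\in A}\mathbb P\{\widehat x_a=x_a\}\le\frac12+\sqrt{6c}+5c.$$
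If $K=3$, it guesses $\prod_{a\in A}x_a$ with probability at most $\frac12+\sqrt{18c}+5c$. If it uses only slice keys, both bounds hold with $d$ in place of $Q(p,K)$.

To compare the two theorems, take $U$ with $\pm1$ entries and nearly orthogonal columns. Assumption 1 survives the sign changes with probability $1-e^{-\Omega(d)}$. An estimate of row $a$ up to permutation, with error below $1/r$, determines the row sum and hence $x_a$.

The next theorem answers Q1. Put $\bar\sigma^2=1+\sigma^2$ and
$$\nu_\varepsilon=\big(\log(2/\varepsilon)+\sigma^2/\varepsilon^2\big)\log d.$$

**Theorem 3 (The whole tensor).** There are constants $c,C>0$ with the following property. Suppose that $p\ge C\bar\sigma^2d^{-3/2}\log^2d$, and that $\varepsilon\in(0,1)$ satisfies $\nu_\varepsilon\le cpd^2$. With probability $1-o(1)$, Algorithm 2 returns $\widehat U$ with $\mathsf{dist}_\infty(\widehat U,U)\le\varepsilon$ in time
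$$O\big(\bar\sigma^4d\log^5d+d\,\nu_\varepsilon\big).$$
Here $\sigma$ and $\varepsilon$ may depend on $d$. If $\sigma=0$, then $O(d\log^4d)$ probes suffice for all $\varepsilon$ at once: the iterates converge linearly to $U$, up to permutation, at cost $O(d\log d)$ per step.

Thus high accuracy is nearly free for the whole tensor. For a single entry it can be expensive.

**Theorem 4 (One entry to high accuracy).** Let $\sigma=0$, and let $e_0$ be an entry with three distinct indices.

(a) Fix $\delta>0$ and suppose $p\ge Cd^{-3/2}\log^2d$. With probability at least $1-\delta$, an algorithm making $O(\min\{d,p^{-3/2}\}\log^4d)$ probes produces estimates converging linearly to $T^\star_{e_0}$.

(b) Let $r\ge4$, and let $U$ have independent entries uniform on $[-1,1]$. There are $c,C>0$, depending only on $r$, such that for every $p$, any algorithm making at most
$$c\,d^{-4/r}\min\{d,p^{-3/2}\}$$
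probes estimates $T^\star_{e_0}$ within $\exp(-C\log^2d)$ with probability at most $0.1$.

The random $U$ in (b) satisfies Assumption 1 with high probability, with $\mu=1$ and $\kappa=2$. We draw five conclusions.

1. *Optimal probe complexity.* If $Q(p,K)\le d^{1-\gamma}$, then Theorem 1 applies, and both the time and the number of probes are $\Theta(Q(p,K))$. When $Q(p,K)\asymp d$, Theorem 3 is optimal up to logarithms within its range of $p$, for $\sigma=O(1)$.

2. *An unconditional threshold at $d^{3/2}$.* One entry needs $\Omega(d)$ probes if $n\le d^{3/2}$. It needs only $O(d^{1-\gamma})$ if $n\ge d^{3/2+\gamma}$. No hardness conjecture is involved.

3. *Most of the sample is never read.* For $\sigma=O(1)$ and fixed accuracy, or for $\sigma=0$ and polynomially small error, Theorem 3 reduces the time from $\widetilde O(d^{3/2})$ to $\widetilde O(d)$.

4. *Slice lists are not enough.* With slice keys alone, one entry costs $\Omega(d)$ probes at every sampling rate.

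5. *Linear convergence is not local.* For $r>8$ and $d^2\le n\le d^{7/3}$, fixed accuracy costs $\Theta(\sqrt d)$. Yet no algorithm achieves every accuracy $\varepsilon$ with $\sqrt d\operatorname{polylog}(d/\varepsilon)$ probes.

| sample size $n$ | whole tensor, [CLPC19] after subsampling | whole tensor, Theorem 3 | one entry, fixed accuracy | one entry, high accuracy |
|---|---|---|---|---|
| $d^{3/2}$ to $d^2$ | $d^{3/2}$ | $d$ | $d^{5/2}/n$ | $d$ |
| $d^2$ to $d^{7/3}$ | $d^{3/2}$ | $d$ | $\sqrt d$ | $d$ |
| $d^{7/3}$ to $d^{5/2}$ | $d^{3/2}$ | $d$ | $\sqrt d$ | $(d^3/n)^{3/2}$ |
| $d^{5/2}$ to $d^3$ | $d^{3/2}$ | $d$ | $d^3/n$ | $(d^3/n)^{3/2}$ |

*Table 1: Numbers of probes for $\sigma=0$, ignoring logarithms. The last column is tight up to a factor $d^{4/r}$.*

### 2.3 Notation

We write $U_i\in\mathbb R^r$ for the $i$-th row of $U$, $\circ$ for the entrywise product, and $\|\cdot\|_\infty$ for the largest absolute entry. For $V=[v_1,\dots,v_r]$, let $\mathcal T(V)=\sum_sv_s^{\otimes3}$ and $\mathsf{dist}_\infty(V,U)=\min_\Pi\|V\Pi-U\|_\infty$. *Clipping* means projecting each entry onto $[-\sqrt\mu,\sqrt\mu]$.

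Put $\alpha=\kappa^{-2}/2$, so that $\alpha I\preceq G\preceq2I$. The dimension $d$ is large, and implicit constants may depend on all parameters declared fixed. Probes, arithmetic operations and hash-table operations take unit time.

## 3 Initialization and refinement for the whole tensor

**Algorithm 2** consists of the three steps below. It uses consecutive windows $W_1,W_2,W_3$, starting at time $0$, with lengths
$$|W_1|=C_\star\nu_\varepsilon/d^2,\qquad |W_2|=\bar\sigma^2/d^2,\qquad |W_3|=q_\star:=\bar\sigma^2d^{-3/2}\log^2d.$$

### 3.1 Step 1: subspace estimation from a few slices

Read the $d$ fibers $\{j,j\}$ through the end of $W_3$, and form
$$\theta_i=d^{-1}\sum_{j\ne i}Y^{W_3}_{ijj}.$$
Then read the slices in the support of $\theta$, and form the matrix $\widehat M$ with zero diagonal and
$$\widehat M_{ij}=d^{-2}\sum_{k\notin\{i,j\}}Y^{W_3}_{ijk}\theta_k\qquad(i\ne j).$$
Run $O(\log d)$ rounds of subspace iteration from a Gaussian start. This gives $\Phi\in\mathbb R^{d\times r}$, normalized by $\Phi^\top\Phi=dI$, whose span approximates the top eigenspace of $\widehat M$.

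*Intuition.* The retrieval step of [CLPC19] contracts the tensor with a vector taken from an accurate subspace estimate. A correlation of about $d^{-1/4}$ with the factors is already enough. At constant noise, $\theta$ achieves this with about $\sqrt d$ nonzero coordinates, and each corresponding slice has about $\sqrt d$ entries in $W_3$.

### 3.2 Step 2: retrieval of the factors

Compute the $r\times r\times r$ tensor
$$\widehat S=d^{-3}\sum_{i,j,k}Y^{W_2}_{ijk}\,\Phi_i\otimes\Phi_j\otimes\Phi_k.$$
Fit $\widehat V\in\mathbb R^{r\times r}$ to it using Lemma 10. Obtain $\widehat U^0$ by clipping $\Phi\widehat V$.

### 3.3 Step 3: refinement

We describe this step for an index set $\mathcal I$ of size $d_0$. Algorithm 2 takes $\mathcal I=[d]$. Each iteration uses a new subwindow $W$ of length $\nu/d_0^2$, and computes
$$\widehat\Gamma_{is}=\frac1\nu\sum_{j,k\in\mathcal I}\mathbb 1\{\tau_{ijk}\in W\}\big(T_{ijk}-\mathcal T(\widehat U)_{ijk}\big)\widehat U_{js}\widehat U_{ks}.$$
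With $\widehat G=\widehat U^\top\widehat U/d_0$ and $P_s=\widehat u_s\widehat u_s^\top/\|\widehat u_s\|_2^2$, it updates each column by
$$\widehat u_s\leftarrow\widehat u_s+\widehat G_{ss}^{-2}\big(I-\tfrac23P_s\big)\widehat\Gamma_s,\tag{4}$$
and then clips. This is a preconditioned gradient step for the least-squares loss of [CLPC19]. The values of $\nu$ are given in Appendix B.2. When $\sigma=0$, we stop probing at accuracy $d^{-5}$ and continue with ordinary gradient descent on entries already read.

## 4 Related work

Efficient completion from about $d^{3/2}$ uniform entries is achieved in [BM16, MS18, CLPC19, SZ24], among others. These methods process the whole sample. Products along walks of wedges were used by Shah and Yu [SY19] and by Stephan and Zhu [SZ24], and (3) is a thinned version of their statistics.

Nearly $d$ observations suffice if the sampling pattern can be designed [KS13, LMSZ26]. In particular, Luo, Ma, Stephan and Zhu [LMSZ26] sample wedges directly and show that refinement then needs only $\widetilde O(d)$ uniform entries. The new content of Theorem 3 is an equally cheap initialization from a uniform sample. Contraction with a partial trace comes from tensor PCA [HSSS16, ADGM17], and has recently been used there with tensor–vector queries [QPCA].

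The closest precedents for Theorems 1 and 2 come from property testing. Colliding random walks go back to Goldreich and Ron [GR99]. Kaufman, Krivelevich and Ron [KKR04] showed that testing bipartiteness of a graph with $d$ vertices and density $p$ takes $\widetilde\Theta(\min\{\sqrt d,1/p\})$ neighbor and pair queries. This agrees with $Q(p,1)$ for $p\ge1/d$. The regime $p<1/d$, which contains the threshold $d^{3/2}$, arises from the cost of finding nonempty fibers and has no counterpart in graphs.

Sharing long walks among many queries appears in spectral clustering oracles [GKLMS21]. Bogdanov, Obata and Trevisan [BOT02] proved a linear query lower bound for bounded-degree systems of three-variable parity equations. Gupta, He, O'Donnell and Singer [GHOS25] used the birthday paradox to speed up detection of planted $k$XOR for large $k$. Our random colors follow [AYZ95]. Theorem 4(b) uses a quantitative tensor form of the minimum-degree obstruction to completing a matrix entry [KTT15].

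## 5 Analysis

This section states the key lemmas and deduces the theorems. The lemmas are proved in the appendices.

### 5.1 Analysis for the local algorithm

Take $\ell_0=\lceil1/\gamma\rceil$ and $c\le\Lambda^{-2}$. Then $\Lambda\le m_g\le d$. Also $\beta\le d^\gamma\le q^2d^3$, so $q'\le q\le p$ and all the required times are available.

Fix $a,b,b'$ and three lengths $l_1,l_2,l_3\in[\ell_0,\ell_1]$. Let $Z$ be the sum (2) with the three vectors replaced by single walks of these lengths. Put $\Theta=G(G\circ G)$. The constants in the next two lemmas do not depend on $c$ or $\Lambda$.

**Lemma 1 (Mean).** With probability $1-o(1)$ over the colors,
$$\mathbb E[Z\mid\text{colors}]=\sum_s(\Theta^{l_1}U_a)_s(\Theta^{l_2}U_b)_s(\Theta^{l_3}U_{b'})_s+O(c).$$

**Lemma 2 (Variance).** For every coloring, $\mathsf{Var}(Z\mid\text{colors})\lesssim\Lambda^{-1/\ell_1}$.

**Lemma 3 (Cost).** Algorithm 1 runs in expected time $O(\min\{K/p,\omega\sqrt{Kd}\})$.

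*Proof of Theorem 1.* Let $V$ consist of the rows of $U$ indexed by $\mathcal B$. For a large constant $R$, Chebyshev's inequality shows that, with probability at least $1-\delta/2$, the matrix $V$ lies in
$$\mathcal K=\{V\in\mathbb R^{R\times r}:\ \|V\|_\infty\le\sqrt\mu,\ V^\top V\succeq(\alpha R/2)I\}.$$
For every $V\in\mathcal K$, the map $z\mapsto V\operatorname{diag}(z)V^\top$ has least singular value at least $\alpha R/2$. Together with Lemma 10, this gives a constant $\eta>0$ with the following property. If the $R^3$ reference estimates and the $R^2$ estimates for $a$ have error at most $\eta$, then $\|\Pi\widehat U_a-U_a\|_\infty\le\varepsilon$, where $\Pi$ is determined by the reference block alone.

It remains to make each estimate $\eta$-accurate with probability $1-\delta/(4R^3)$. The matrix $G\circ G$ is a principal submatrix of $G\otimes G$. Hence $\Theta$ is similar, through $G^{1/2}$, to a symmetric matrix with spectrum in $[\alpha^3,8]$. Approximate $x^{-\ell_0}$ uniformly by a polynomial on this interval and multiply by $x^{\ell_0}$. This gives $h$ with $\|h(\Theta)-I\|$ as small as we wish.

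By trilinearity and Lemma 1, the conditional mean of $\widehat T_{abb'}$ is
$$\sum_s(h(\Theta)U_a)_s(h(\Theta)U_b)_s(h(\Theta)U_{b'})_s+O(c).$$
Choose $h$, and then $c$, so that this is within $\eta/2$ of $T^\star_{abb'}$. By Lemma 2 and Chebyshev's inequality, a large $\Lambda$ keeps the fluctuation below $\eta/2$ with the required probability. Finally decrease $c$ so that $c\le\Lambda^{-2}$. Lemma 3 gives the running time. ∎

### 5.2 Analysis for initialization and refinement

**Lemma 4 (Initialization).** For every $\delta_0>0$ there is $c_1>0$ such that, if the three windows have total length at most $c_1p$, then with probability $1-o(1)$,
$$\min_\Pi\|\widehat U^0\Pi-U\|_{\mathrm F}\le\delta_0\sqrt d,$$
and Steps 1 and 2 take time $O(\bar\sigma^4d\log^5d+d\nu_\varepsilon)$.

**Lemma 5 (Refinement).** There are constants $\delta_0,c_1,C_\star>0$ with the following property. Suppose that:

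- the rows $U_{\mathcal I}$ satisfy $\|U_{\mathcal I}^\top U_{\mathcal I}/d_0-G\|_\infty\le c_0$;
- a clipped estimate $\widehat U^0$ is computed from the entries in a window $W'$;
- $W''$ is a window disjoint from $W'$, with $|W''|=C_\star\nu_\varepsilon/d_0^2$ and $|W'|+|W''|\le c_1$.

Outside an event of probability $O(1/d)$, if $\min_\Pi\|\widehat U^0\Pi-U_{\mathcal I}\|_{\mathrm F}\le\delta_0\sqrt{d_0}$, then Step 3 run inside $W''$ reaches $\mathsf{dist}_\infty(\widehat U,U_{\mathcal I})\le\varepsilon$. If $\sigma=0$ and $\varepsilon=d^{-5}$, gradient descent on the first subwindow then converges linearly to $U_{\mathcal I}$, up to permutation.

*Proof of Theorem 3.* The hypotheses make the total length of the windows at most $c_1p$. Apply Lemma 4, and then Lemma 5 with $W'=W_2\cup W_3$ and $W''=W_1$. By the Chernoff bound, an iteration with parameter $\nu$ handles $O(d\nu)$ entries. Refinement therefore takes time $O(d\nu_\varepsilon)$. The probe count for $\sigma=0$ follows from Appendix B.1 with $\varepsilon=d^{-5}$. ∎

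*Proof of Theorem 4(a).* If $p\le d^{-2/3}$, use Theorem 3. Otherwise let $\mathcal I$ consist of the indices of $e_0$ and further uniformly chosen indices, with $d_0=\lceil C'p^{-1/2}\log d\rceil$ in all. The Gram condition of Lemma 5 holds with probability $1-o(1)$.

Apply Theorem 1 to $A=\mathcal I$, using only the window $W'=[0,c_1p/2]$, with small constants $\varepsilon',\delta'$. After clipping,
$$\mathbb E\min_\Pi\|\widehat U^0\Pi-U_{\mathcal I}\|_{\mathrm F}^2\le rd_0(\varepsilon'^2+4\mu\delta').$$
By Markov's inequality, with probability at least $1-\delta/2$ the start is accurate enough and costs $O(d_0/p)$ probes.

Now read all entries inside $\mathcal I$ with $d_0^3=O(p^{-3/2}\log^3d)$ entry probes. For large $C'$, the window needed in Lemma 5 with $\varepsilon=d^{-5}$ has length at most $c_1p/2$. That lemma finishes the proof. ∎

### 5.3 Analysis for the lower bounds

Successive probes are dependent, because lists overlap and an empty list carries information. We remove this dependence by a simulation. A *draw* with key $S$ returns a uniformly random entry $e\supseteq S$, observed or not, together with $T_e^\star$. The indices of the multiset $e\setminus S$ are called *free*.

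**Lemma 6 (Simulation).** Let $\sigma=0$. An algorithm making at most $M\le d/12$ probes can be simulated exactly by draws, so that every revealed entry comes from a draw. The numbers $N_j$ of draws with $j$ free indices satisfy
$$\mathbb EN_0\le pM,\qquad \mathbb EN_1\le2M/\omega,\qquad \mathbb E(N_1+N_2)\le2M.$$
Each draw uses the same key as the probe it simulates.

**Lemma 7 (Information in draws).** In the setting of Theorem 2, suppose a procedure always has $N_0\le cK$, $N_1\le c\sqrt{Kd}$ and $N_2\le cd$. Then its view $\mathcal V$ satisfies $I(x_A;\mathcal V)\le12cK$, where $I$ denotes mutual information.

*Proof of Theorem 2.* Simulate the algorithm, and stop it if a budget of Lemma 7 would be exceeded. By Lemma 6 and Markov's inequality, this happens with probability at most $c+2c+2c$.

The signs are independent, so $\sum_{a\in A}I(x_a;\mathcal V)\le12cK$. By Pinsker's inequality, a uniform bit having mutual information $I$ with the view is guessed with probability at most $\frac12+\sqrt{I/2}$. Concavity gives the first claim. For $K=3$, the product of the signs has mutual information at most $36c$, which gives the second. With slice keys only we have $N_0=N_1=0$, and only $M\le c^2d$ is needed. ∎

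For Theorem 4(b), call a set $F$ of entries *sparse* if $e_0\notin F$ and every set of $v\ge3$ indices contains fewer than $rv/3$ entries of $F$.

**Lemma 8 (Few probes reveal a sparse set).** Under the probe bound of Theorem 4(b), with $c$ small, the revealed entries form a sparse set with probability at least $0.95$.

**Lemma 9 (Sparse sets leave the target free).** Let $r\ge4$. There are a set $\mathcal G\subset[-1,1]^{d\times r}$ of probability $1-o(1)$ and a number $t_0=\exp(-O(\log^2d))$ such that the following holds. For each sparse $F$ and $0\le t\le t_0$, there is a smooth injective map $\varphi_t:\mathcal G\to[-1,1]^{d\times r}$ that

- preserves $\mathcal T(U)_e$ for every $e\in F$;
- increases $\mathcal T(U)_{e_0}$ by $t$;
- multiplies volumes by at least $1/2$.

*Proof of Theorem 4(b).* Put $\varepsilon=t_0/300$, and fix the arrival times and the algorithm's random seed. Let $\mathcal U_F$ be the set of $U$ for which exactly the entries of $F$ are revealed. Changing $U$ while preserving the values on $F$ leaves the whole run unchanged.

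For sparse $F$, let $\mathcal S_F\subset\mathcal U_F\cap\mathcal G$ be the set on which the error is at most $\varepsilon$. The sets $\varphi_{3j\varepsilon}(\mathcal S_F)$, $0\le j<100$, lie in $\mathcal U_F$. They are disjoint, because on the $j$-th set the truth exceeds the output by $3j\varepsilon\pm\varepsilon$. Hence $\operatorname{vol}(\mathcal S_F)\le0.02\operatorname{vol}(\mathcal U_F)$.

Summing over $F$ and using Lemma 8, the success probability is at most $0.02+0.05+o(1)$. ∎

## 6 Discussion

For fixed accuracy and constant noise, we have determined the cost of local completion up to constants throughout the polynomially sublinear regime. For high accuracy we have determined the exponent only within $4/r$. Its exact value for a fixed rank remains open, as does the cost of accuracies between a constant and $\exp(-C\log^2d)$.

Our constants are not optimized, and the finite search in Lemma 10 is suitable only for constant rank. The optimal dependence on a growing noise level is also open. Finally, the lower bounds concern the lists of Definition 1. An index supporting range queries, or one built by analyzing the sampling pattern in advance, could be more powerful.

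## Appendix A Proofs for the local algorithm

Expanding (2) and (3) writes $Z$ as a sum over copies of a fixed hypergraph $\mathcal H$ with three legs. Step $t$ of a leg has three *positions* $j_t,k_t,i_t$ and two edges:

- $\{i_{t-1},j_t,k_t\}$, with rate $q'$;
- $\{j_t,k_t,i_t\}$, with rate $q$.

Here $i_0$ is the root of the leg, which is fixed and is not counted as a position. A central edge of rate $q_0$ joins the ends of the three legs. Write $q_f$ for the rate of an edge $f$, and $v(H)$ for the number of positions covered by a set $H$ of edges. Then
$$Z=d'^{-v(\mathcal H)}\sum_\psi\prod_{f\in\mathcal H}Y^{q_f}_{\psi(f)},\tag{5}$$
where $\psi$ maps each position into its own color class.

The roots are uncolored and the classes are disjoint. Hence an entry occurring in (5) determines both its edge $f$ and the values of $\psi$ on $f$. In particular, different edges use independent data.

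### A.1 Proof of Lemma 1

For a color class $V$, put $G_V=d'^{-1}\sum_{i\in V}U_iU_i^\top$. Its mean is $G+O((K+R)/d)$, and its entries have variance $O(1/d)$. With probability $1-o(1)$, therefore, $\|G_V-G\|\lesssim c$ for all classes.

Condition on the colors, and put $w_t=d'^{-1}\sum_iU_i\,\mathbb E\theta_t(i)$. Then $w_0$ is the row of the root. By (3) and independence,
$$w_t=G_{V_{g,t}}\big(G_{V'_{g,t}}\circ G_{V''_{g,t}}\big)w_{t-1}.$$
The mean of $Z$ is the sum over $s$ of the product of the $s$-th coordinates of the three final vectors. There are boundedly many steps, so replacing every $G_V$ by $G$ changes this mean by $O(c)$. ∎

### A.2 Proof of Lemma 2

Write each factor of (5) as its mean plus a centered variable, and expand. The means are $O(1)$, and the centered variable on edge $f$ has variance $O(1/q_f)$.

Group the terms by the set $H$ of centered factors and by the restriction of $\psi$ to the positions of $H$. Distinct groups are orthogonal. For each $H$ there are at most $d^{v(H)}$ groups, each with coefficient $O(d^{-v(H)})$. Therefore
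$$\mathsf{Var}(Z)\lesssim\sum_{\emptyset\ne H\subseteq\mathcal H}\frac1{\Psi(H)},\qquad\Psi(H)=d^{v(H)}\prod_{f\in H}q_f.$$

Apart from the rate of the central edge, $\Psi(H)$ is a product over steps. Each step accounts for its own three positions and two edges:

| edges of the step in $H$ | factor |
|---|---|
| both | $d^3q'q=\beta$ |
| first only | $d^2q'=\beta\omega$, times $d$ if $i_t$ is covered |
| second only | $d^3q\ge d$ |
| neither | $1$, times $d$ if $i_t$ is covered |

Every factor is at least $1$. If $H$ omits the central edge, then some step has an edge in $H$, so $\Psi(H)\ge\Lambda^{1/\ell_1}$.

Suppose that $H$ contains the central edge. A leg $g$ lying entirely in $H$ contributes $\beta^{l_g}=m_g$. For any other leg, consider its last step not entirely in $H$. The position $i_t$ of that step is covered by the next edge, so the step contributes at least $d\ge m_g$. By (1),
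$$\Psi(H)\ge q_0m_1m_2m_3=\Lambda^3.$$
There are boundedly many sets $H$, so the lemma follows. ∎

### A.3 Proof of Lemma 3

Call a copy of an initial part of a leg *present* if each of its edges $f$ has arrived by time $q_f$. The expected number of present copies of the first $t$ steps is at most $\beta^t$. If the second edge of step $t$ is omitted, it is at most $\beta^t\omega$. Every list read by the walk belongs to the end of such a copy.

Conditioning on the presence of a given copy affects only $O(1)$ entries. Its slice then costs $O(1+d^2q')=O(\beta\omega)$ probes in expectation, and its fiber costs $O(1+dq)=O(1)$. Thus a walk on leg $g$ costs $O(\omega m_g)$.

By the same argument, evaluating (2) costs $O(m_1m_2)$ in the first case of (1), and $O(m_1m_2m_3)$ in the second. There are $O(K)$ roots for the first leg and $O(1)$ for the others.

In the first case the total is
$$O(K\omega m_1+\omega m_2+\omega m_3+Km_1m_2)=O(\omega\sqrt{Kd}),$$
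because $\omega\le\sqrt d$. In the second case $\omega=1$, and the total is $O(K/p)$. The case distinction in (1) selects the smaller bound. ∎

## Appendix B Proofs for initialization and refinement

We repeatedly condition on the entries arriving in a set of times $W'$, including their times and values, and call those entries *exposed*. The other entries then have independent arrival times, uniform outside $W'$, and fresh noise.

### B.1 Proof of Lemma 4

*The vector $\theta$.* We have $\mathbb E\|\theta\|_2^2\lesssim d+\bar\sigma^2/q_\star\lesssim d^{3/2}/\log^2d$. Apply Markov's inequality, and bound the number and size of the terms in each $\theta_i$ by Chernoff and sub-Gaussian estimates. With probability $1-o(1)$,
$$\|\theta\|_2^2\le\frac{d^{3/2}}{\log d},\qquad\|\theta\|_\infty\lesssim\frac{\bar\sigma\sqrt{\log d}\,(q_\star d+\log d)}{q_\star d}.\tag{6}$$
Put $w=U^\top\theta/d$. Then
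$$\mathbb Ew_s=\sum_tG_{st}G_{tt}+O(1/d),\qquad\mathsf{Var}(w_s)\lesssim\frac{\bar\sigma^2}{q_\star d^2}=o(1).$$
For small $c_0$, all $w_s\ge\kappa^{-4}/2$ with probability $1-o(1)$. The matrix $M^\star=d^{-1}U\operatorname{diag}(w)U^\top$ then has rank $r$, and its nonzero eigenvalues are at least $\alpha\kappa^{-4}/2$.

*The matrix $\widehat M$.* Condition on $\theta$. It uses only entries with a repeated index, while $\widehat M$ uses only entries with distinct indices. The omitted terms give
$$\|\mathbb E\widehat M-M^\star\|\lesssim\|\theta\|_1/d^2+\|\theta\|_2/d^{3/2}=o(1),$$
where the first term comes from the diagonal and the second from $k\in\{i,j\}$.

Write $\widehat M=d^{-2}\sum_eY^{W_3}_eX_e$. For $e=\{i,j,k\}$, the symmetric matrix $X_e$ has $\theta_k,\theta_j,\theta_i$ in positions $(i,j),(i,k),(j,k)$. The inequality $(X+X'+X'')^2\preceq3(X^2+X'^2+X''^2)$ gives $\sum_eX_e^2\preceq3d\|\theta\|_2^2I$.

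Truncate the noise at $C\bar\sigma\sqrt{\log d}$. With probability $1-o(1)$ this changes no observation, and it changes $\mathbb E\widehat M$ by $o(1)$. By (6), the parameters in the matrix Bernstein inequality satisfy
$$v\lesssim\frac{\bar\sigma^2\|\theta\|_2^2}{q_\star d^3}\le\log^{-3}d,\qquad L\lesssim\frac{\bar\sigma^2(q_\star d+\log d)\log d}{q_\star^2d^3}\lesssim\log^{-2}d.$$
Hence $\|\widehat M-M^\star\|=o(1)$ with probability $1-o(1)$.

The eigenvalue gap is of constant order. By the Davis–Kahan theorem and the convergence of subspace iteration, $V=\Phi^\top U/d$ satisfies $\|U-\Phi V\|_{\mathrm F}=o(\sqrt d)$. In particular $(\alpha/2)I\preceq V^\top V\preceq2I$.

*The tensor $\widehat S$.* Condition on $W_3$ and $\Phi$. Replacing $Y^{W_2}$ by $T^\star$ in $\widehat S$ gives exactly $\mathcal T(V)$. With high probability an $O(q_\star)$ fraction of the entries is exposed. By Cauchy–Schwarz, each coordinate of $\widehat S$ therefore has bias $O(\sqrt{q_\star})=O(\sqrt{c_1})$. Its variance is $O(\bar\sigma^2/(|W_2|d^3))=O(1/d)$.

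Apply Lemma 10 with $\mathcal K=\{V:(\alpha/2)I\preceq V^\top V\preceq2I\}$. For small $c_1$ it gives $\|\widehat V\Pi-V\|_{\mathrm F}\le\delta_0/2$. Since $\Phi/\sqrt d$ is an isometry and clipping cannot increase the error, the accuracy claim follows.

*Cost.* The following counts hold with high probability by the Chernoff bound. Reading all slices through $W_1\cup W_2$ costs $O(d\nu_\varepsilon)$. Reading the diagonal fibers costs $O(d\nu_\varepsilon+q_\star d^2)$. The support of $\theta$ has size $O(q_\star d^2)$, and every slice has $O(q_\star d^2)$ entries in $W_3$.

Thus forming $\widehat M$ takes $O(q_\star^2d^4)=O(\bar\sigma^4d\log^4d)$ further probes. Subspace iteration multiplies this by $O(\log d)$ in time and needs no probes. ∎

### B.2 Proof of Lemma 5

Write $U$ for $U_{\mathcal I}$, with its columns permuted to match the initial estimate. Put
$$\Delta=U-\widehat U,\qquad e_\infty=\|\Delta\|_\infty,\qquad e_2=\|\Delta\|_{\mathrm F}/\sqrt{d_0}\le\sqrt r\,e_\infty.$$
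Assume that $e_2$ is below a small constant. Then $\widehat G_{ss}\asymp1$, and the matrix applied to $\widehat\Gamma_s$ in (4) has bounded $\ell_\infty\to\ell_\infty$ norm.

*The population step.* Let $\Xi=\Delta^\top\widehat U/d_0$, whose entries are $O(e_2)$. With full noiseless data, $\widehat\Gamma$ would equal
$$\Gamma=U(\widehat G+\Xi)^{\circ2}-\widehat U\widehat G^{\circ2}=\Delta\widehat G^{\circ2}+2U(\widehat G\circ\Xi)+U\,\Xi^{\circ2}.$$
The off-diagonal entries of $\widehat G$ are $O(c_0+e_2)$, and $P_s\Delta_s=\Xi_{ss}\widehat u_s/\widehat G_{ss}$. Hence, entrywise,
$$\Gamma_s=\widehat G_{ss}^2(I+2P_s)\Delta_s+O\big((c_0+e_2)e_\infty\big).$$
Since $(I-\frac23P_s)(I+2P_s)=I$, the population update leaves an error of $O((c_0+e_2)e_\infty)$.

*The sampling error.* By the Chernoff bound, we may assume that for every $i$, at most $2c_1d_0^2$ pairs $(j,k)\in\mathcal I^2$ have $\tau_{ijk}\in W'\cup W''$. Condition on all previously used windows. The entries of $T^\star-\mathcal T(\widehat U)$ are $O(e_\infty)$, so $\widehat\Gamma_{is}$ has conditional mean $\Gamma_{is}+O(c_1e_\infty)$.

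It is a sum of independent terms whose $k$-th absolute moments add up to at most $2\nu\,k!\,(C(e_\infty+\sigma)/\nu)^k$. For $\nu\ge\log d$, Bernstein's inequality bounds its deviation by $O((e_\infty+\sigma)\sqrt{\log d/\nu})$ with probability $1-d^{-10}$.

The new error therefore satisfies
$$e_\infty^+\le C_1(c_0+c_1+e_2)e_\infty+C_1(e_\infty+\sigma)\sqrt{\log d/\nu},\tag{7}$$
where $C_1$ depends only on $r,\mu,\kappa$.

*The schedule.* Choose a small constant $\delta_1$ with $C_1\sqrt r\,\delta_1\le1/8$. Then choose $c_0,c_1,\delta_0$ so that $2\sqrt\mu\,C_1(c_0+c_1+\delta_0)\le\delta_1/8$. In iteration $t\ge1$, take
$$\delta_t=2^{1-t}\delta_1,\qquad\nu^{(t)}=C_2(1+\sigma^2/\delta_t^2)\log d,$$
with $C_2$ large.

Initially $e_\infty\le2\sqrt\mu$ and $e_2\le\delta_0$, so (7) gives $e_\infty\le\delta_1$ after one iteration. By induction, (7) gives $e_\infty\le\delta_t$ after iteration $t$. Stop when $\delta_t\le\varepsilon$. Then $\sum_t\nu^{(t)}\le C_\star\nu_\varepsilon$. There are at most $d^2$ iterations, so a union bound applies.

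*The noiseless case.* Let $W$ be the first subwindow, and put
$$f(V)=\frac1{6\nu^{(1)}}\sum_{i,j,k\in\mathcal I}\mathbb 1\{\tau_{ijk}\in W\}\big(\mathcal T(V)_{ijk}-T^\star_{ijk}\big)^2.$$
With $G'=U^\top U/d_0$, the quadratic form of $\mathbb E\nabla^2f(U)$ at $\Delta$ is
$$\sum_{s,t}\Big[G_{st}'^{\,2}\langle\Delta_s,\Delta_t\rangle+\frac2{d_0}G'_{st}\langle\Delta_s,u_t\rangle\langle\Delta_t,u_s\rangle\Big]\asymp\|\Delta\|_{\mathrm F}^2,$$
because the terms with $s\ne t$ contribute $O(c_0)\|\Delta\|_{\mathrm F}^2$.

The matrix $\nabla^2f(U)$ is a sum of independent positive semidefinite matrices of norm $O(1/\nu^{(1)})$. For large $C_2$, matrix Bernstein shows that all its eigenvalues are of constant order with probability $1-O(1/d)$.

On bounded entries, the Hessian is $O(d^3)$-Lipschitz. Hence $f$ is strongly convex and smooth, with constant parameters, on the Frobenius ball of radius $d^{-4}$ about its minimizer $U$. An estimate with entrywise error $d^{-5}$ lies in this ball. Gradient descent with a small constant step therefore contracts to $U$. ∎

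## Appendix C Proofs for the lower bounds

### C.1 Proof of Lemma 6

Replace $\tau_e$ by the exponential variable $\rho_e=-\log(1-\tau_e)$, and $p$ by $\bar p=-\log(1-p)$. Let $t_S$ be the time of the last item returned from the list of $S$. Set $t_S=0$ if this list has not been probed, and $t_S=\bar p$ if it has ended.

About an unrevealed entry $e$, the transcript says exactly that $\rho_e>t_e:=\max_{S\subseteq e}t_S$. Given the transcript, the excesses $\rho_e-t_e$ are independent unit exponentials.

Consider a probe with key $S$, and let $n_S$ be the number of entries containing $S$. If $S$ is an already revealed entry, answer directly. Otherwise put $t^-=\max_{S'\subseteq S}t_{S'}$. Let $t^+$ be the time of the first revealed entry that is in the list of $S$ but has not yet been returned from it. If there is none, put $t^+=\bar p$. Then proceed as follows.

1. Generate a Poisson process of rate $n_S$ on $(t^-,t^+)$, which may be empty.
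2. At each point $t$, in order, make a draw with key $S$. Accept its result $e$ if $e$ is unrevealed and $t>t_e$.
3. Return the first accepted entry, with time $t$. If there is none, return the entry defining $t^+$, or report the end of the list.

The draws split the process into independent unit-rate processes, one for each $e\supseteq S$. Since $t_e\ge t^-$, the answer has the correct conditional law.

At least one draw occurs with probability at most $1-(1-p)^{n_S}\le\min\{1,pn_S\}$. For an entry key, the first draw is accepted.

For the other keys, a rejected entry is either revealed or contains a previously probed key that is not contained in $S$. In both cases one of its free indices has already appeared in the transcript. At most $3M$ indices have appeared, and a given index is free in a draw with probability at most $2/d$. Each draw is thus rejected with probability at most $6M/d\le1/2$.

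The expected number of draws for such a probe is therefore at most $2\min\{1,pn_S\}$. For a fiber key, $n_S=d$. Summing over the probes proves the lemma. ∎

### C.2 Proof of Lemma 7

The value of $e$ is a known function of $x_e=\prod_{i\in e}x_i$, so we may let a draw return the label $y=x_e$. Let $\mathbb P_0$ be the law of the view when the labels are instead independent uniform signs. The likelihood ratio for $x$ is
$$L_x=\prod_t(1+y_tx_{e_t}).$$

Fix $x,x'$, and put $z=x\circ x'$ and $\bar z=d^{-1}\sum_iz_i$. Averaged over its label, a draw multiplies $L_xL_{x'}$ by $1+z_e$. Averaged also over its free indices, this factor is at most
$$2,\qquad1+|\bar z|,\qquad1+\bar z^2+1/d$$
for zero, one and two free indices respectively. The last bound uses $\sum_{j\le k}z_jz_k=(d^2\bar z^2+d)/2$.

These bounds do not depend on the chosen key. Dividing $L_xL_{x'}$ by their running product therefore gives a supermartingale, and
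$$\mathbb E_0L_xL_{x'}\le\exp\big(cK+c\sqrt{Kd}\,|\bar z|+cd\bar z^2+c\big)\le\exp\big(\tfrac52cK+\tfrac32cd\bar z^2\big).\tag{8}$$

By Jensen's inequality,
$$I(x_A;\mathcal V)\le\mathbb E\,\mathsf{KL}(\mathbb P_{x_A}\|\mathbb P_0)\le\log\mathbb E\,\mathbb E_0L_xL_{x'},$$
where $x$ and $x'$ agree on $A$ and are independent elsewhere.

For such a pair, $d\bar z=K+\zeta$, where $\zeta$ is a sum of $d-K$ independent signs. Thus $d\bar z^2\le2K+2\zeta^2/d$. Comparison with Gaussian moments gives $\mathbb E\exp(3c\zeta^2/d)\le(1-6c)^{-1/2}\le e^{6c}$. By (8),
$$I(x_A;\mathcal V)\le\tfrac{11}2cK+6c\le12cK.\qquad∎$$

### C.3 Proof of Lemma 8

Let $M$ be the probe budget. We may assume $M\ge1$. Then $p\le c^{2/3}$, so $e_0$ is observed with probability at most $c^{2/3}$. Put $v_0=\frac12p^{-1/2}d^{-2/r}$.

*Small sets.* Let $k=\lceil rv/3\rceil$. The probability that some set of $v$ indices, with $3\le v\le v_0$, contains $k$ observed entries is at most
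$$\sum_{3\le v\le v_0}d^v\Big(\frac{ev^3p}{k}\Big)^k\le\sum_{v\ge3}d^v\big(d^{-4/r}\big)^{rv/3}=O(1/d).$$

*Large sets.* Use the simulation of Lemma 6. By Markov's inequality, $N_0\le v_0/3$ except with probability $6c$, and $N_1+N_2\le200M$ except with probability $0.01$.

Put $j=\lfloor r/4\rfloor+1$. The probability that some index is free in $j$ of the first $200M$ slice or fiber draws is at most
$$d(400M/d)^j\le d\,(400c\,d^{-4/r})^j\le400c.$$
Outside these events, charge each entry revealed by a slice or fiber draw to one of its free indices. A set of $v>v_0$ indices then contains at most $rv/4+v_0/3<rv/3$ revealed entries. For small $c$, the total failure probability is below $0.05$. ∎

### C.4 Proof of Lemma 9

*The set $\mathcal G$.* For $k\le r$ distinct two-element multisets $S_1,\dots,S_k$, consider
$$\det\Big[\prod_{i\in S_j}U_{is}\Big]_{j,s\le k}.\tag{9}$$
Its $k!$ monomials are distinct, so it is a nonzero polynomial of degree $2k$. There are at most $rd^{2r}$ such determinants, and only finitely many up to renaming the variables.

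By the Carbery–Wright inequality and a union bound, all of them have absolute value at least $d^{-C_3}$ with probability $1-o(1)$, for some $C_3=C_3(r)$. Let $\mathcal G$ be the set where this holds and $\|U\|_\infty\le1-d^{-2}$. Let $\mathcal G'$ be the open set where all of them exceed $d^{-C_3}/2$ in absolute value and $\|U\|_\infty<1$.

*Peeling in few rounds.* Start from all $d$ indices and the entries $F\cup\{e_0\}$. We remove indices in rounds, together with the entries containing them. The degree of an index is the number of remaining entries that contain it.

If $v\ge3$ indices remain, sparsity bounds the sum of their degrees by $rv+2$. Hence at least
$$\frac{v-2}{r+1}\ge\frac v{3(r+1)}$$
of them have degree at most $r$. If $v\le2$, all degrees are at most $3\le r$.

Among these indices of low degree, greedily choose at least a $1/(2r+1)$ fraction such that no two share a remaining entry. Remove them, and assign each removed entry to the unique chosen index it contains. The process ends after $R_0=O(\log d)$ rounds.

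*The Jacobian.* Suppose that $k_i\le r$ entries are assigned to $i$. Let $J(U)$ be the square Jacobian of the values on $F\cup\{e_0\}$ with respect to the coordinates $U_{is}$, $s\le k_i$.

The diagonal block for $i$ is a matrix as in (9), with each row multiplied by $1$, $2$ or $3$. On $\mathcal G'$ its inverse has norm $O(d^{C_3})$. Every other index in an entry assigned to $i$ is removed in a later round than $i$. Writing $J=D+N$, with $D$ the block diagonal part, we therefore have $(D^{-1}N)^{R_0}=0$. Since $\|N\|=O(d)$,
$$\|J^{-1}\|\le\sum_{j<R_0}\|D^{-1}N\|^j\,\|D^{-1}\|\le\exp(O(\log^2d)).$$

*The flow.* Define a vector field $X$ on $\mathcal G'$ as follows. On the selected coordinates it is the $e_0$-column of $J^{-1}$, and on the others it is zero. Along its flow, the values on $F$ are constant and the value of $e_0$ increases at unit speed.

Since $\partial J^{-1}=-J^{-1}(\partial J)J^{-1}$, both $\|X\|_{\mathrm F}$ and $|\operatorname{div}X|$ are at most $B=\exp(C_4\log^2d)$, uniformly in $F$. Put $t_0=B^{-2}$. A trajectory starting in $\mathcal G$ moves by at most $1/B$ up to time $t_0$, so it stays in $\mathcal G'$. By Liouville's formula, the flow maps $\varphi_t$ multiply volumes by at least $e^{-1/B}\ge1/2$. ∎

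## Appendix D Auxiliary results

We use the following published facts.

- **Matrix Bernstein inequality** [Tro12]. Let $X_j$ be independent centered symmetric $m\times m$ matrices with $\|X_j\|\le L$ and $\|\sum_j\mathbb EX_j^2\|\le v$. Then
$$\mathbb P\Big\{\Big\|\sum_jX_j\Big\|\ge t\Big\}\le2m\exp\Big(-\frac{t^2}{2v+2Lt/3}\Big).$$
- **Carbery–Wright inequality** [CW01]. If $P$ is a nonzero polynomial of degree at most $k$ and $X$ is uniform on a fixed cube, then $\mathbb P\{|P(X)|\le t\}\le C_Pt^{1/k}$ for all $t>0$.
- **Uniqueness of the decomposition** [Kru77]. If real matrices $V,V'$ each have $r$ linearly independent columns and $\mathcal T(V)=\mathcal T(V')$, then they agree up to a permutation of the columns.

**Lemma 10 (Fitting a tensor of constant size).** Let $\mathcal K$ be a compact set of matrices of fixed size, each with $r$ linearly independent columns. For every $\varepsilon>0$ there are $\eta>0$ and a finite set $\mathcal N\subset\mathcal K$ with the following property. If $V\in\mathcal K$ and $\|S-\mathcal T(V)\|_\infty\le\eta$, then any minimizer $\widehat V\in\mathcal N$ of $\|S-\mathcal T(\cdot)\|_\infty$ satisfies $\mathsf{dist}_\infty(\widehat V,V)\le\varepsilon$.

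*Proof.* By uniqueness and compactness, there is $\eta>0$ such that $\|\mathcal T(V)-\mathcal T(V')\|_\infty\ge4\eta$ for all $V,V'\in\mathcal K$ with $\mathsf{dist}_\infty(V,V')\ge\varepsilon$. Choose $\mathcal N$ so that $\mathcal T(\mathcal N)$ is $\eta$-dense in $\mathcal T(\mathcal K)$. Then $\|S-\mathcal T(\widehat V)\|_\infty\le2\eta$. Hence $\|\mathcal T(\widehat V)-\mathcal T(V)\|_\infty\le3\eta$, which forces $\mathsf{dist}_\infty(\widehat V,V)<\varepsilon$. ∎
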